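\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\R{{\mathbb R}}
\def\N{{\mathcal N}}
\def\T{{\mathcal T}}
\def\D{{\mathcal D}}
\def\C{{\mathcal C}}
\def\W{{\mathcal W}^1}
\def\X{{\bf X}_0(\Omega)}
\def\Xs{{\bf X}_0^\sharp(\Omega)}
\def\eps{\varepsilon}
\DeclareMathOperator{\dv}{div}

\title[Decomposition of first order distributions]{A short proof of the tangential-normal decomposition of first order distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bouchitt\'e, Buttazzo and De Pascale showed that a balanced first order distribution $f$ splits uniquely into a limit of measures $f_T$ and the divergence $f_N$ of a normal measure, and they computed the Kantorovich distance from $f$ to the measures. We deduce both facts from one Pythagorean inequality, proved directly from the definitions. Their theorem also asserts that the norm of $f$ is the sum of the norms of $f_T$ and $f_N$. We prove this in dimension one, show that it is false in every higher dimension, and give the sharp inequalities which replace it.
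\end{abstract}
\maketitle

\section{Introduction}

The cost of transporting one mass distribution onto another, when it is proportional to distance, depends only on their difference. It keeps a meaning when this difference is no longer a measure, as happens for the infinite sums of dipoles of \cite{Ponce}. A theory of transport for such data was developed by Bouchitt\'e, Buttazzo and De Pascale in \cite{BBD}, and this note gives a simpler proof of its main theorem.

Let $\Omega\subset\R^N$ be compact and convex, with nonempty interior. We write $\D=\D(\R^N)$, and $\|\cdot\|$ stands for the maximum norm on $\Omega$ of a function and for the total variation of a measure. All measures are finite and, unless otherwise stated, carried by $\Omega$. Let $\X$ be the space of distributions $f$ such that $\langle f,1\rangle=0$ and $|\langle f,u\rangle|\le C(\|u\|+\|\nabla u\|)$ for some $C$ and all $u\in\D$. Its norm is
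$$\W(f)=\sup\{\langle f,u\rangle\ :\ u\in\D,\ \|\nabla u\|\le1\},$$
which is finite because the oscillation of $u$ on $\Omega$ is at most $\|\nabla u\|\operatorname{diam}\Omega$. The subspace $\Xs$ consists of those $f\in\X$ for which, given $\eps>0$, there is $C_\eps$ with
\begin{equation}\label{sharp}
|\langle f,u\rangle|\le C_\eps\|u\|+\eps\|\nabla u\|\qquad\forall u\in\D.
\end{equation}
It is the closure of the measures with zero integral (see \cite{BCJ}, or Remark \ref{closure}).

We call an $\R^N$-valued measure $\nu$ a \emph{flux} of $f$ if $-\dv\nu=f$, that is, if $\langle f,u\rangle=\int\nabla u\cdot d\nu$ for all $u\in\D$. Every vector measure has a tangential part $\nu_T$ and a normal part $\nu_N$, whose definitions are recalled in Section 2. Theorem 4.2 of \cite{BBD} makes three assertions about any $f\in\X$.
\begin{itemize}
\item[(A)] The distance $\W(f,\Xs)$ equals $\min\{\|\nu_N\|:-\dv\nu=f\}$.
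\item[(B)] There is a unique decomposition $f=f_T+f_N$ in which $f_T\in\Xs$ and $f_N$ is the divergence of a normal measure.
\item[(C)] $\W(f)=\W(f_T)+\W(f_N)$.
\end{itemize}

We prove (A) and (B) in full. \emph{Assertion {\rm(C)} is false when $N\ge2$}: a constant flux carried by a segment, at an angle $\pi/4$ to it, gives $\W(f_T)=\W(f_N)=1$ and $\W(f)=\sqrt2$ (Example \ref{segment}). We prove the sharp bounds that hold in its place, and characterize the $f$ for which (C) is true. Apart from the existence of the decomposition, which is immediate, (A), (B) and these bounds all come from the inequality
\begin{equation}\label{key}
\W(g-\dv\beta)^2\ \ge\ \W(g)^2+\|\beta\|^2\qquad\text{for $g\in\Xs$ and $\beta$ normal.}
\end{equation}

Here is how the argument relates to earlier work.

\medskip
$\bullet$ In \cite{BBD} the lower bound in (A) is obtained from oscillating test functions that detect the whole of $\nu_N$. Their existence is a relaxation result \cite[Lemma 4.1]{BBD}. It relies on the formula for the Fenchel conjugate of a composition, on the Bouchitt\'e--Valadier theory of convex functionals of measures, on a comparison of tangent spaces, and on the description of $\Xs$ by Bouchitt\'e, Champion and Jimenez \cite{BCJ}. We use only this last description, and we prove it (Lemma \ref{tangent}). No relaxation is needed.

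\medskip
$\bullet$ Marchese and Merlo \cite[Propositions 3.1 and 3.2]{MM} showed that the mass of a purely non-flat current can be computed by testing on closed forms; see also \cite[Theorem 3.1]{Mar}. For $1$-currents this is the counterpart of the case $g=0$ of \eqref{key}. The idea of comparing with a Hahn--Banach competitor having the same boundary, which we use in Lemma \ref{pyth}, appears in their proof. The pointwise description of purely non-flat currents rests on the structure theory of flat chains \cite{AM}, which is not needed here.

\medskip
$\bullet$ The closest result is due to Arroyo-Rabasa, Aussedat and Bouchitt\'e \cite[Theorem 3.5]{AAB}: the map $\nu\mapsto\nu_T$ is linear, and $\nu_T$ is the unique flat chain nearest to $\nu$ in total variation. They construct the tangent bundle from the flat chains, using closedness in mass, stability under measurable multipliers and the Hiai--Umegaki representation of decomposable subspaces of $L^1$. Their theorem and formula \eqref{beck} below also lead to (A) and (B), once that bundle is identified with the one in \cite{BBD}. Our proof omits this construction. The identification, which either route needs, is Lemma \ref{tangent}, and applying it twice already gives the orthogonality behind \eqref{key}.

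\medskip
The individual tools are thus known. What we add is the direct route through \eqref{key}, and the correction of (C), which we have not seen elsewhere.

Section 2 shows that normal measures are pointwise orthogonal to all fluxes of elements of $\Xs$. Section 3 produces optimal fluxes by the Hahn--Banach theorem. Section 4 contains the main theorem and the discussion of (C), and recovers the two theorems of \cite{BBD} on generalized transport plans. Only textbook functional analysis and measure theory are used without proof.

\section{Preliminaries on distributions and measures}

\subsection{Null sequences}
We say that $\{u_n\}\subset\D$ is a \emph{null sequence} if $\|u_n\|\to0$ and $\sup_n\|\nabla u_n\|<\infty$. The following criterion corresponds to \cite[Proposition 2.3]{BBD}.

\begin{lemma}\label{null}
An element $f$ of $\X$ lies in $\Xs$ if and only if $\langle f,u_n\rangle\to0$ for every null sequence.
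\end{lemma}

\begin{proof}
If \eqref{sharp} holds, then $\limsup_n|\langle f,u_n\rangle|\le\eps\sup_n\|\nabla u_n\|$ for every $\eps>0$. If it fails for some $\eps$, then after scaling there are $u_n$ with $1=\langle f,u_n\rangle>n\|u_n\|+\eps\|\nabla u_n\|$, and these form a null sequence.
\end{proof}

\begin{remark}\label{global}
It makes no difference whether the bounds on test functions are imposed on $\Omega$ or on $\R^N$. Given $u\in\D$, compose it with the projection onto a thin closed convex neighbourhood of $\Omega$, multiply by a slowly varying cutoff equal to $1$ on that neighbourhood, and mollify. For any $\eps>0$ this yields $\tilde u\in\D$ which is $\eps$-close to $u$ in $\C^1(\Omega)$, with $|\tilde u|\le\|u\|+\eps$ and $|\nabla\tilde u|\le\|\nabla u\|+\eps$ on all of $\R^N$.
\end{remark}

\subsection{Tangential and normal measures}
We recall the definitions of \cite[Section 2.2]{BBD}. For a positive measure $\mu$, let $\N_\mu$ be the set of weak* limits in $(L^\infty_\mu)^N$ of gradients of null sequences. (The uniform bound on the gradients is left implicit in the definition in \cite{BBD}, and is used there in the proof of Proposition 3.4.) Choose a countable family $\{\xi_k\}\subset\N_\mu$, dense for the $L^1_\mu$ norm, and put
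$$\N_\mu(x)=\operatorname{span}\{\xi_k(x):k\ge1\},\qquad\T_\mu(x)=\N_\mu(x)^\perp.$$
Each $\xi\in\N_\mu$ is an a.e.\ limit of members of the family. Hence these spaces do not depend on its choice, up to null sets, and for a measurable field $v$,
\begin{equation}\label{fibre}
v(x)\in\T_\mu(x)\ \ \mu\text{-a.e.}\quad\Longleftrightarrow\quad v\cdot\xi=0\ \ \mu\text{-a.e., for each }\xi\in\N_\mu.
\end{equation}

\begin{definition}
A vector measure is \emph{tangential} (resp.\ \emph{normal}) if it equals $v\mu$ for some positive $\mu$ and some $v\in(L^1_\mu)^N$ with $v(x)\in\T_\mu(x)$ (resp.\ $v(x)\in\N_\mu(x)$) $\mu$-a.e. For any $\nu=v|\nu|$, the orthogonal projections of $v(x)$ on $\T_{|\nu|}(x)$ and $\N_{|\nu|}(x)$ are measurable, by the Gram--Schmidt process. They define the splitting $\nu=\nu_T+\nu_N$.
\end{definition}

The next statement comes from \cite{BCJ}. Its proof is the usual application of the product rule, as in \cite[Proposition 2.9]{AAB}.

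\begin{lemma}\label{tangent}
Let $\mu$ be any positive measure, $v\in(L^1_\mu)^N$ and $g=-\dv(v\mu)$. Then $g\in\Xs$ if and only if $v(x)\in\T_\mu(x)$ $\mu$-a.e.
\end{lemma}

\begin{proof}
Let $\{u_n\}$ be a null sequence with $\nabla u_n\rightharpoonup\xi$ weakly* in $(L^\infty_\mu)^N$, and let $\varphi$ be smooth. Then $\{\varphi u_n\}$ is a null sequence and
\begin{equation}\label{leibniz}
\langle g,\varphi u_n\rangle=\int(\varphi\nabla u_n+u_n\nabla\varphi)\cdot v\,d\mu\ \longrightarrow\ \int\varphi\;\xi\cdot v\,d\mu.
\end{equation}
If $g\in\Xs$, the limit vanishes for all $\varphi$ by Lemma \ref{null}. So $\xi\cdot v=0$ a.e., and \eqref{fibre} applies.

Conversely, let $v(x)\in\T_\mu(x)$ a.e., and let $\{u_n\}$ be any null sequence. Each subsequence has a further subsequence whose gradients converge weakly*, and along it $\langle g,u_n\rangle\to0$, by \eqref{fibre} and \eqref{leibniz} with $\varphi=1$. Thus $g\in\Xs$ by Lemma \ref{null}.
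\end{proof}

Call two vector measures \emph{orthogonal} if their densities with respect to a common dominating measure are orthogonal almost everywhere. By the chain rule for densities, the choice of the dominating measure is irrelevant. Hence the measures orthogonal to a given one form a vector space.

\begin{lemma}\label{orth}
A vector measure is normal if and only if it is orthogonal to every tangential measure. In particular, the normal measures form a vector space.
\end{lemma}

\begin{proof}
Let $\beta=w\mu$ with $w(x)\in\N_\mu(x)$ a.e., and let $\tau=v'\mu'$ with $v'(x)\in\T_{\mu'}(x)$ a.e. Write $\tau=v\mu+\tau_s$ with $\tau_s$ singular with respect to $\mu$, so that $v\mu=({\bf 1}_Ev')\mu'$ for some Borel set $E$. Lemma \ref{tangent} for $\mu'$ gives $\dv(v\mu)\in\Xs$. The same lemma for $\mu$ then gives $v(x)\in\T_\mu(x)$ a.e. So $\beta$ is orthogonal to $v\mu$, and it is trivially orthogonal to $\tau_s$.

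Conversely, if $\beta$ is orthogonal to its own tangential part, that part vanishes.
\end{proof}

\section{The minimal flux problem}

Optimal fluxes are given by a classical duality argument; compare \cite[4.1.12]{Fed}.

\begin{prop}\label{HB}
Let $f\in\X$ and $a,b\ge0$ satisfy $|\langle f,u\rangle|\le a\|u\|+b\|\nabla u\|$ for all $u\in\D$. Then $f=m-\dv\lambda$, with a scalar measure $m$ and a vector measure $\lambda$ such that $\|m\|\le a$ and $\|\lambda\|\le b$. In particular, for every $f\in\X$,
\begin{equation}\label{beck}
\W(f)=\min\{\|\lambda\|\ :\ -\dv\lambda=f\}.
\end{equation}
\end{prop}

\begin{proof}
The linear form $(u,\nabla u)|_\Omega\mapsto\langle f,u\rangle$ is well defined on a subspace of $\C(\Omega)\times\C(\Omega;\R^N)$, and is dominated by the seminorm $(\varphi,\psi)\mapsto a\|\varphi\|+b\|\psi\|$. The Hahn--Banach theorem extends it with the same bound, and the Riesz theorem represents the extension by a pair $(m,\lambda)$ as required. Taking $a=0$ and $b=\W(f)$ gives a flux with $\|\lambda\|\le\W(f)$. The reverse inequality holds for every flux, by the definition of $\W$.
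\end{proof}

\begin{remark}\label{closure}
For $f\in\Xs$ we may take $b=\eps$, which gives a measure $m$ with zero integral and $\W(f-m)\le\eps$. Conversely, such an $m$ gives \eqref{sharp} with $C_\eps=\|m\|$. So $\Xs$ is indeed the closure of the measures with zero integral.
\end{remark}

\section{The splitting of $\X$ and the distance formula}

\subsection{The main theorem}
We begin with inequality \eqref{key}.

\begin{lemma}\label{pyth}
If $g\in\Xs$ and $\beta$ is a normal measure, then
$$\W(g-\dv\beta)^2\ge\W(g)^2+\|\beta\|^2.$$
\end{lemma}

\begin{proof}
By \eqref{beck}, $g-\dv\beta$ has an optimal flux $\lambda$. Then $\tau=\lambda-\beta$ is a flux of $g$. It is therefore tangential (Lemma \ref{tangent}), and so orthogonal to $\beta$ (Lemma \ref{orth}). Writing $\tau=v\mu$ and $\beta=w\mu$ with $\mu=|\tau|+|\beta|$, we get
$$\W(g-\dv\beta)=\|\tau+\beta\|=\int\sqrt{|v|^2+|w|^2}\,d\mu\ \ge\ \sqrt{\|\tau\|^2+\|\beta\|^2}.$$
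The last step is the triangle inequality for the integral of the $\R^2$-valued function $(|v|,|w|)$. Finally, $\|\tau\|\ge\W(g)$.
\end{proof}

\begin{theorem}\label{main}
Let $f\in\X$.
\begin{itemize}
\item[(i)] There are a unique $f_T\in\Xs$ and a unique normal measure $\beta$ such that $f=f_T+f_N$ with $f_N=-\dv\beta$. Every flux $\nu$ of $f$ satisfies $\nu_N=\beta$.
\item[(ii)] The unique point of $\Xs$ nearest to $f$ is $f_T$, and
$$\W(f,\Xs)=\W(f_N)=\|\beta\|=\min\{\|\nu_N\|\ :\ -\dv\nu=f\}.$$
\item[(iii)] The map $f\mapsto f_T$ is a linear projector of norm one onto $\Xs$, and
\begin{equation}\label{bounds}
\sqrt{\W(f_T)^2+\W(f_N)^2}\ \le\ \W(f)\ \le\ \W(f_T)+\W(f_N).
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
Fluxes of $f$ exist by \eqref{beck}. For each flux $\nu$, the pair $f_T=-\dv\nu_T$, $\beta=\nu_N$ is a decomposition of the required kind, by Lemma \ref{tangent}. The difference of two decompositions is an identity $0=g-\dv\beta'$ with $g\in\Xs$ and $\beta'$ normal (Lemma \ref{orth}), and Lemma \ref{pyth} forces $g=0$ and $\beta'=0$. This proves (i). Since linear combinations of decompositions are decompositions, it also proves that $f\mapsto f_T$ is a linear projector onto $\Xs$.

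For any $g\in\Xs$, Lemma \ref{pyth} applied to $f_T-g$ and $\beta$ gives
$$\W(f-g)^2\ \ge\ \W(f_T-g)^2+\|\beta\|^2.$$
On the other hand, $\W(f-f_T)=\W(f_N)\le\|\beta\|$. Together with (i), these two facts prove (ii). The choice $g=0$ gives the lower bound in \eqref{bounds}, and hence the norm of the projector. The upper bound is the triangle inequality.
\end{proof}

This completes the proof of (A) and (B).

\subsection{Additivity of the norm}
We now show that (C) fails, and that both bounds in \eqref{bounds} are attained for all values of $\W(f_T)$ and $\W(f_N)$.

\begin{example}\label{segment}
For a positive measure $\mu$ and a constant vector $z$,
\begin{equation}\label{const}
\W(-\dv(z\mu))=|z|\,\mu(\Omega).
\end{equation}
Indeed, the flux $z\mu$ gives one inequality, and a linear test function gives the other. (Test functions are tacitly cut off away from $\Omega$.)

Let $N\ge2$. After a translation, $\Omega$ contains a segment $S=[0,\ell e_1]$ with $\ell>0$. Let $\mu$ be the uniform probability on $S$. The measure $e_1\mu$ is tangential by Lemma \ref{tangent}, since $-\dv(e_1\mu)=(\delta_{\ell e_1}-\delta_0)/\ell$ is a measure. The measure $e_2\mu$ is normal, since the null sequence $n^{-1}\sin(nx_2)$ has gradient $e_2$ on $S$. For $a,b>0$ and $f=-\dv((ae_1+be_2)\mu)$, formula \eqref{const} gives
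$$\W(f_T)=a,\qquad\W(f_N)=b,\qquad\W(f)=\sqrt{a^2+b^2}<a+b.$$

Likewise, the null sequence $n^{-1}\sin(nx_1)$ shows that $e_1\delta_0$ is normal. For $f=-\dv(e_1(a\mu+b\delta_0))$ the same three norms are $a$, $b$ and $a+b$.
\end{example}

\begin{prop}
Identity {\rm(C)} holds for $f$ if and only if $f$ has an optimal flux $\nu$ such that $\nu_T$ and $\nu_N$ are mutually singular. In particular it holds for all $f$ when $N=1$.
\end{prop}

\begin{proof}
Since $\nu_T$ and $\nu_N$ are orthogonal, they are mutually singular exactly when $\|\nu\|=\|\nu_T\|+\|\nu_N\|$. If this holds for an optimal flux, then $\W(f)\ge\W(f_T)+\W(f_N)$, which gives (C). Conversely, assume (C), let $\tau$ be an optimal flux of $f_T$, and set $\nu=\tau+\beta$. By Theorem \ref{main}, $\nu_N=\beta$, $\nu_T=\tau$ and
$$\W(f)\le\|\nu\|\le\|\tau\|+\|\beta\|=\W(f_T)+\W(f_N)=\W(f).$$
So $\nu$ is optimal and its two parts are mutually singular. When $N=1$, orthogonal measures are always mutually singular.
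\end{proof}

\begin{remark}
For $N\ge2$, no other complement of $\Xs$ restores (C). Suppose that a linear projector $Q$ onto $\Xs$ satisfies $\W(f)=\W(Qf)+\W(f-Qf)$ for all $f$. Applying this to $f-g$ with $g\in\Xs$ shows that $Qf$ is a nearest point to $f$. Hence $Qf=f_T$, which contradicts Example \ref{segment}. A parallel phenomenon is known for the Lipschitz-free space over Euclidean $\R^N$: it is the range of a norm one projector in its bidual \cite{CKK}, but for $N\ge2$ no such projector splits the norm additively \cite{BGL}.
\end{remark}

\subsection{Transport plans}
For $u\in\D$ and $(x,e,t)\in\Omega\times S^{N-1}\times[0,\infty)$, let $D_u(x,e,t)$ be $(u(x+te)-u(x))/t$ if $t>0$ and $\nabla u(x)\cdot e$ if $t=0$. Following \cite{BBD}, a \emph{plan} for $f$ is a positive measure $\sigma$ on this product such that $\int D_u\,d\sigma=\langle f,u\rangle$ for all $u$. Let $\sigma_0$ be its restriction to $\{t=0\}$. Theorems 3.8 and 4.3 of \cite{BBD} now follow, using the two constructions of plans given in Section 3.3 of that paper.

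\begin{cor}
For every $f\in\X$, with $\sigma$ ranging over the plans for $f$,
$$\W(f)=\min_\sigma\|\sigma\|,\qquad\W(f,\Xs)=\inf_\sigma\|\sigma_0\|.$$
\end{cor}

\begin{proof}
Since $|D_u|\le\sup_{\R^N}|\nabla u|$, Remark \ref{global} gives $\W(f)\le\|\sigma\|$ for every plan. For a vector measure $\nu=v|\nu|$, the image $\sigma^\nu$ of $|\nu|$ under $x\mapsto(x,v(x),0)$ is a plan for $-\dv\nu$ of mass $\|\nu\|$. The first formula now follows from \eqref{beck}.

Given a plan $\sigma$ for $f$, define $f_0\in\X$ by $\langle f_0,u\rangle=\int D_u\,d\sigma_0$. Let $\{u_n\}$ be a null sequence. By Remark \ref{global} we may assume that its convergence and its gradient bound are uniform on $\R^N$. Then $\langle f-f_0,u_n\rangle=\int_{\{t>0\}}D_{u_n}\,d\sigma\to0$ by dominated convergence. So $f-f_0\in\Xs$, and $\W(f,\Xs)\le\W(f_0)\le\|\sigma_0\|$.

Conversely, Theorem \ref{main} and Proposition \ref{HB}, applied to $f_T$, give $f=m-\dv(\lambda+\beta)$ with $m(\Omega)=0$ and $\|\lambda\|\le\eps$. Let $\gamma$ be any positive measure on $\Omega\times\Omega$ with marginals $m^-$ and $m^+$. The image of $|y-x|\gamma$ under $(x,y)\mapsto(x,\frac{y-x}{|y-x|},|y-x|)$ is a plan for $m$ carried by $\{t>0\}$. Adding $\sigma^{\lambda+\beta}$, we obtain a plan for $f$ with $\|\sigma_0\|\le\|\beta\|+\eps=\W(f,\Xs)+\eps$.
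\end{proof}

\begin{thebibliography}{99}

\bibitem{AM} G. Alberti, A. Marchese, \emph{On the structure of flat chains with finite mass}, arXiv:2311.06099 (2023).

\bibitem{AAB} A. Arroyo-Rabasa, A. Aussedat, G. Bouchitt\'e, \emph{The Monge-Kantorovich tangent bundle to a measure}, arXiv:2609.29401 (2026).

\bibitem{BBD} G. Bouchitt\'e, G. Buttazzo, L. De Pascale, \emph{The Monge-Kantorovich problem for distributions and applications}, J. Convex Anal. \textbf{17} (2010), 925--943. Statements and numbering refer to arXiv:1312.5453.

\bibitem{BCJ} G. Bouchitt\'e, T. Champion, C. Jimenez, \emph{Completion of the space of measures in the Kantorovich norm}, Riv. Mat. Univ. Parma (7) \textbf{4*} (2005), 127--139.

\bibitem{BGL} B. M. Braga, C. Gartland, G. Lancien, P. Motakis, E. Perneck\'a, Th. Schlumprecht, \emph{On the $L$-embeddability of Lipschitz-free spaces in their biduals}, arXiv:2610.08616 (2026).

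\bibitem{CKK} M. C\'uth, O. F. K. Kalenda, P. Kaplick\'y, \emph{Finitely additive measures and complementability of Lipschitz-free spaces}, arXiv:1703.08384 (2017).

\bibitem{Fed} H. Federer, \emph{Geometric Measure Theory}, Springer, New York, 1969.

\bibitem{Mar} A. Marchese, \emph{A PDE perspective on the flat chain conjecture}, arXiv:2511.06822 (2025).

\bibitem{MM} A. Marchese, A. Merlo, \emph{A simple proof of the $1$-dimensional flat chain conjecture}, Adv. Calc. Var. \textbf{19} (2026), 61--69. Numbering refers to arXiv:2411.15019.

\bibitem{Ponce} A. C. Ponce, \emph{On the distributions of the form $\sum_i(\delta_{p_i}-\delta_{n_i})$}, J. Funct. Anal. \textbf{210} (2004), 391--435.

\end{thebibliography}

\end{document}
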